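# Domains of $m$-accretive operators and nonexpansive retracts in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in every real reflexive Banach space the closure of the domain of an $m$-accretive operator is a nonexpansive retract. In particular, it is convex if the space is also strictly convex. The result follows from a local-to-global theorem: a nonempty closed subset of a reflexive space is a nonexpansive retract as soon as every finite set can be retracted into it with Lipschitz constant arbitrarily close to one. The validity of this theorem under all equivalent norms characterizes reflexivity. For reflexive spaces with a uniformly Gâteaux differentiable norm we draw two consequences, neither of which requires convex domains. The resolvents $J_r$ converge strongly, as $r\to0$, to a sunny nonexpansive retraction, and the $m$-accretive operators correspond bijectively to the strongly continuous nonexpansive semigroups on nonexpansive retracts.

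**MSC:** 47H06; 47H09; 47H20; 46B10

**Keywords:** accretive operator; nonexpansive retract; local retract; resolvent; nonlinear semigroup

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$, and
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
The norm is *uniformly Gâteaux differentiable* if, for every $y$, the limit $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists uniformly over unit vectors $x$. In that case $J$ is a single-valued mapping $j$. On bounded sets $j$ is uniformly continuous from the norm topology to the weak$^*$ topology, and
$$\|a+b\|^2\ge\|a\|^2+2\langle b,j(a)\rangle,\qquad a,b\in E.\tag{1.1}$$

Let $\emptyset\ne C\subset K\subset E$. We call $C$ a *nonexpansive retract* of $K$ if some nonexpansive mapping $P:K\to C$ fixes every point of $C$. Such a retraction of $E$ is *sunny* if $P(Px+t(x-Px))=Px$ for all $x\in E$ and $t\ge0$.

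An operator $A\subset E\times E$ with nonempty domain $D(A)$ is *accretive* if, whenever $v_i\in Ax_i$ for $i=1,2$, some $f\in J(x_1-x_2)$ satisfies $\langle v_1-v_2,f\rangle\ge0$. Equivalently, for each $r>0$ the resolvent $J_r=(I+rA)^{-1}$ is single-valued and nonexpansive on the range $R(I+rA)$. The operator is *$m$-accretive* if all these ranges equal $E$. Since $y=J_r(y+rv)$ for $v\in Ay$, we have
$$\|J_rx-y\|\le\|x-y\|+r\|v\|,\qquad x\in R(I+rA),\ v\in Ay.\tag{1.2}$$

The set $\overline{D(A)}$ is the state space of the evolution equation $x'+Ax\ni0$, and it is also the set on which iterative methods for $0\in Ax$ are usually posed. Qin, Cho and Wang [1, Theorem 2.5] studied the process
$$y_n=\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_{n+1})+\delta_nQ_Cf_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,$$
for an $m$-accretive operator in a reflexive space with a uniformly Gâteaux differentiable norm. Among their hypotheses are that $C=\overline{D(A)}$ is convex and that a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$ is given.

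In a Hilbert space both hypotheses are automatic. Moreover, the nonlinear Hille–Yosida theorem of Kōmura [2] and Crandall and Pazy [3] matches the $m$-accretive operators with the nonexpansive semigroups on closed convex sets. The set $\overline{D(A)}$ remains convex in uniformly convex spaces [4] and, more generally, in reflexive strictly convex spaces with the Kadec–Klee property. Baillon [5] constructed generators of semigroups on convex subsets of uniformly smooth spaces. Reich [6, 7, 8] obtained convergence of resolvents, and Hille–Yosida theorems for semigroups on nonexpansive retracts, in reflexive spaces with a uniformly Gâteaux differentiable norm. These are the closest results known to us. As far as we know, the retraction onto $\overline{D(A)}$ has been obtained in them from convexity, which is either assumed or forced by a rotundity condition.

The role of convexity is easy to see. In a reflexive space, a pointwise weak cluster point of $J_r$ as $r\to0$ is a nonexpansive mapping that fixes $\overline{D(A)}$. If this set is convex, then it is weakly closed, and the cluster point is a retraction onto it. But $\overline{D(A)}$ can fail to be convex even in a uniformly smooth plane (Remark 2.5). This leads to three questions.

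1. Is $\overline{D(A)}$ a nonexpansive retract for every $m$-accretive operator in every reflexive space?
2. Is it convex in every reflexive strictly convex space?
3. In the spaces considered in [1], does $Q_C$ always exist, and does the Hille–Yosida correspondence hold without any convexity assumption?

Section 2 answers all three affirmatively. The answers come from a theorem about sets. Following Quilis and Rueda Zoca [9], we call $C$ a *local retract* of $K$ if, for every finite $G\subset K$ and every $\varepsilon>0$, there is a mapping $W:G\to C$ such that
$$Wa=a\quad(a\in G\cap C),\qquad \|Wa-Wb\|\le\|a-b\|+\varepsilon\quad(a,b\in G).\tag{1.3}$$
Because $G$ is finite, this is equivalent to their requirement that $W$ can be chosen $(1+\varepsilon)$-Lipschitz. They showed by compactness that a local retract whose closed balls are compact is a nonexpansive retract [9, Corollary 3.5]. We prove the same conclusion for every closed local retract of a closed convex subset of a reflexive space.

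Bruck [10] showed that fixed point sets of nonexpansive mappings are nonexpansive retracts under a hereditary fixed point property, and a recent preprint [11] establishes the fixed point property for all reflexive spaces. These results do not apply directly here, since $\overline{D(A)}$ is not known in advance to be a fixed point set. We do not use [11].

Our proof begins with Bruck's device of a minimal nonexpansive mapping [10], which yields a rigidity property resembling the Goebel–Karlovitz lemma [12]. We then consider the velocities with which one can move inside $C$ toward a rigid point outside $C$. A smooth variational argument turns weak information on these velocities into norm information; ideas of this kind are familiar from the theory of weak tangent cones [13]. Finally, we show that a minimal convex set of velocities cannot exist, by cutting off a small slice.

We shall use the following lemmas.

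**Lemma 1.1** [14, 15] *A reflexive Banach space has an equivalent Fréchet differentiable norm. Each of its nonempty bounded closed convex subsets is the closed convex hull of its strongly exposed points.*

**Lemma 1.2** [16] *Let $h$ be continuous and bounded below on a complete metric space $Y$, let $p_0\in Y$ and let $\kappa>0$. Then there is $p\in Y$ such that $h(p)\le h(p_0)$ and $h(q)\ge h(p)-\kappa\operatorname{dist}(p,q)$ for all $q\in Y$.*

**Lemma 1.3** [17, 18] *Let $A$ be $m$-accretive. The formula $S_A(t)u=\lim_nJ_{t/n}^nu$ defines a strongly continuous semigroup of nonexpansive self-mappings of $\overline{D(A)}$. If $E$ is smooth and $u\in\overline{D(A)}$, then $w=S_A(\cdot)u$ is the only continuous function $w:[0,\infty)\to\overline{D(A)}$ with $w(0)=u$ such that*
$$\|w(t)-y\|^2-\|w(s)-y\|^2\le2\int_s^t\langle v,j(y-w(\tau))\rangle\,d\tau$$
*whenever $v\in Ay$ and $0\le s\le t$.*

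The last lemma is a form of the standard asymptotic center argument; compare [1, Lemma 1.5].

**Lemma 1.4** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm. Let $\{x_n\}$ be bounded, let $x\in E$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$.*

(a) *The functions $u\mapsto\langle x_n-x,j(x_n-u)\rangle$ are equicontinuous on $E$.*

(b) *If $C$ is a nonexpansive retract of $E$ and $\operatorname{dist}(x_n,C)\to0$, then $g(u)=\lim_{\mathcal U}\|x_n-u\|^2$ attains its minimum over $E$ at a point $z\in C$, and $g(z)=\lim_{\mathcal U}\langle x_n-x,j(x_n-z)\rangle$.*

*Proof* The functions in (a) equal $\|x_n-u\|^2+\langle u-x,j(x_n-u)\rangle$, so (a) follows from the uniform continuity of $j$.

The function $g$ is convex, continuous and coercive, so it has a minimizer $z'$. Let $P$ be a nonexpansive retraction onto $C$. Since $\|Px_n-x_n\|\le2\operatorname{dist}(x_n,C)$, the point $z=Pz'$ is also a minimizer. For $w\in E$ and $s>0$, (1.1) gives
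$$0\le g(z+sw)-g(z)\le-2s\lim_{\mathcal U}\langle w,j(x_n-z-sw)\rangle .$$
Divide by $s$, let $s\to0$, and apply the result to both $w$ and $-w$. This gives $\lim_{\mathcal U}\langle w,j(x_n-z)\rangle=0$. The choice $w=x-z$ proves (b). □

## 2 Main results

We begin with the local-to-global theorem.

**Theorem 2.1** *Let $K$ be a closed convex subset of a real reflexive Banach space $E$, and let $C$ be a nonempty closed subset of $K$. Then $C$ is a nonexpansive retract of $K$ if and only if it is a local retract of $K$.*

*Proof* Necessity is clear. Assume that $C$ is a local retract of $K$, and fix $y_0\in C$.

**Step 1. Reduction to a rigid point.** Let $\mathcal N$ be the set of nonexpansive mappings $U:K\to K$ that fix every point of $C$. This set contains $I$, is convex, and is closed under composition. Since $\|Ux-y_0\|\le\|x-y_0\|$, Tychonoff's theorem and the weak lower semicontinuity of the norm show that $\mathcal N$ is compact in the topology of pointwise weak convergence.

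Write $U\preceq U'$ if $\|Ux-y\|\le\|U'x-y\|$ for all $x\in K$ and $y\in C$. Each set $\{U\in\mathcal N:U\preceq U'\}$ is closed, so Zorn's lemma gives an element $P\in\mathcal N$ that is minimal for this preorder. As $UP\preceq P$ for all $U\in\mathcal N$, every $z\in P(K)$ satisfies
$$\|Uz-y\|=\|z-y\|,\qquad U\in\mathcal N,\ y\in C.\tag{2.1}$$
It suffices to prove that such a point $z$ belongs to $C$, for then $P$ is the required retraction.

Suppose instead that $d=\operatorname{dist}(z,C)>0$. Put
$$\rho(y)=\|y-z\|,\qquad L=\rho(y_0)+1,\qquad C_0=\{y\in C:\|y-y_0\|\le L\}.$$
Then $d\le\rho\le2L-1$ on $C_0$.

**Step 2. Moves inside $C$ and their velocities.** For $t\in[0,1]$, a finite set $G\subset K$ and $\delta>0$, let $\mathcal V_t(G,\delta)$ consist of all mappings $V:K\times K\to K$ with the following properties:

- $V(C\times K)\subset C$;
- $V(a,a)=a$ for $a\in G\cap C$;
- for all $a,b,a',b'\in G$,

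$$\|V(a,b)-V(a',b')\|\le e^{-t}\|a-a'\|+(1-e^{-t})\|b-b'\|+\delta t.\tag{2.2}$$

This class is nonempty. For $t=0$, take $V(a,b)=a$. For $t>0$, apply (1.3) with $\varepsilon=\delta t$ to the finite set $e^{-t}G+(1-e^{-t})G$. Then put $V(a,b)=W(e^{-t}a+(1-e^{-t})b)$ on $G\times G$ and $V(a,b)=a$ elsewhere.

These mappings can be concatenated. Let $V\in\mathcal V_s(G,\delta)$, put $G'=G\cup V(G\times G)$, and let $V'\in\mathcal V_t(G',\delta)$, where $s+t\le1$. Two applications of (2.2) show that
$$(a,b)\mapsto V'(V(a,b),b)\quad\text{belongs to }\mathcal V_{s+t}(G,\delta).\tag{2.3}$$

For $y\in C_0$, let $\Lambda(y)$ be the set of pairs $(G,\delta)$ such that $G\subset K$ is finite, $\{y,y_0,z\}\subset G$ and $0<\delta\le\frac12$. It is directed by enlarging $G$ and decreasing $\delta$. Let $(G,\delta)\in\Lambda(y)$ and $V\in\mathcal V_t(G,\delta)$. Compare $V(y,z)$ with $V(y_0,y_0)=y_0$ and with $V(y,y)=y$. Since $t/2\le1-e^{-t}\le t$, we obtain
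$$\|V(y,z)-y_0\|\le e^{-t}L+(1-e^{-t})(L-1)+t/2\le L,\qquad \|V(y,z)-y\|\le2Lt.$$
In particular, $V(y,z)\in C_0$.

Give $X=E\times\mathbb R$ the norm $\|(v,\sigma)\|=\|v\|+|\sigma|$, and denote its closed unit ball by $B_X$. Put $\gamma(y)=(y,\rho(y))$ and $M=4L$. For $y\in C_0$, $t\in(0,1]$ and $(G,\delta)\in\Lambda(y)$, define
$$\Gamma_{G,\delta}(y,t)=\left\{\frac{\gamma(V(y,z))-\gamma(y)}{t}:V\in\mathcal V_t(G,\delta)\right\}\subset MB_X .$$
These sets decrease along $\Lambda(y)$. Since $X$ is reflexive, the intersection of their weak closures,
$$\Gamma(y,t)=\bigcap_{(G,\delta)\in\Lambda(y)}\overline{\Gamma_{G,\delta}(y,t)}^{\,w},$$
is nonempty and weakly compact.

Call a closed convex set $H\subset MB_X$ *admissible* if it meets $\Gamma(y,t)$ for every $y\in C_0$ and every $t\in(0,1]$. The ball $MB_X$ is admissible. By weak compactness, so is the intersection of any chain of admissible sets. We fix a minimal admissible set $H$.

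**Step 3. Limit velocities point toward $z$.** We claim that, if $y\in C_0$, $t\in(0,1]$ and $(v,\sigma)\in\Gamma(y,t)$, then there is $\varphi\in E^*$ with
$$\|\varphi\|=1,\qquad\varphi(y-z)=\rho(y),\qquad\varphi(v)\le-d/2.\tag{2.4}$$

By the definition of $\Gamma(y,t)$, there is a net $V_i\in\mathcal V_t(G_i,\delta_i)$ such that $(G_i,\delta_i)$ is eventually beyond each element of $\Lambda(y)$ and $V_i(y,z)\to y+tv$ weakly. For fixed $a,b\in K$, the points $V_i(a,b)$ are eventually bounded, by comparison with $V_i(y_0,y_0)=y_0$. After passing to a universal subnet, they converge weakly to a point $V(a,b)\in K$.

The limit $V$ satisfies (2.2) on all of $K$ with $\delta=0$, and $V(a,a)=a$ for every $a\in C$. Hence $Ua=V(a,a)$ defines an element of $\mathcal N$. Put $q=Uz$. Applying (2.1) to $U$ and to $(I+U)/2$ gives
$$\|y-q\|=\left\|y-\tfrac12(z+q)\right\|=\|y-z\|=\rho(y).$$
Choose $\varphi$ of norm one with $\varphi(y-\frac12(z+q))=\rho(y)$. Then necessarily $\varphi(y-z)=\varphi(y-q)=\rho(y)$. Therefore
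$$t\varphi(v)=\varphi\big(V(y,z)-V(z,z)\big)-\varphi(y-q)\le(e^{-t}-1)\rho(y)\le-td/2,$$
which proves (2.4).

**Step 4. Actual velocities approach $H$ in norm.** We claim that
$$\operatorname{dist}\big(\Gamma_{G,\delta}(y,t),H\big)=0,\qquad y\in C_0,\ t\in(0,1],\ (G,\delta)\in\Lambda(y).\tag{2.5}$$

Fix these data. Let $\Omega$ be the set of pairs $(\xi,s)\in X\times[0,t]$ such that
$$\xi=\gamma(V(y,z))-\gamma(y)-sw\quad\text{for some }V\in\mathcal V_s(G,\delta)\text{ and }w\in H.$$
It contains $(0,0)$. Suppose that $(\xi_1,s_1)\in\Omega$ is given by $V$ and $w$, and put $y_1=V(y,z)$ and $G'=G\cup V(G\times G)$. Then $y_1\in C_0$ and $(G',\delta)\in\Lambda(y_1)$. By (2.3) and the convexity of $H$,
$$(\xi_1+\tau(c-w'),\,s_1+\tau)\in\Omega\quad\text{whenever }0<\tau\le t-s_1,\ c\in\Gamma_{G',\delta}(y_1,\tau),\ w'\in H.\tag{2.6}$$
Here $\|c-w'\|\le2M$.

Use Lemma 1.1 to choose a Fréchet differentiable function $g:X\to\mathbb R$ with $g(0)=0$ and $g(\xi)\ge\|\xi\|^2$, namely the square of a suitable equivalent norm. Let $\eta>0$ and $0<\kappa<\eta/(2M+1)$. Apply Lemma 1.2 to $h(\xi,s)=g(\xi)-\eta s$ on the norm closure $\overline\Omega$. We obtain $(\xi,s)\in\overline\Omega$ such that $h(\xi,s)\le0$ and
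$$h(\xi',s')\ge h(\xi,s)-\kappa\big(\|\xi'-\xi\|+|s'-s|\big),\qquad(\xi',s')\in\overline\Omega.\tag{2.7}$$

Suppose that $s<t$. For each $\tau\in(0,t-s)$, choose $(\xi_1,s_1)\in\Omega$ with
$$\|\xi_1-\xi\|+|s_1-s|\le\tau^2,\qquad s_1+\tau\le t.$$
Let $y_1$ and $G'$ be as above. By admissibility, there is $w'\in H\cap\Gamma(y_1,\tau)$. Since $w'$ lies in the weak closure of $\Gamma_{G',\delta}(y_1,\tau)$, some $c$ in the latter set satisfies $\langle c-w',g'(\xi)\rangle\le\tau$.

Let $(\xi_2,s_2)$ be the point of $\Omega$ given by (2.6). Then
$$\|\xi_2-\xi\|\le2M\tau+\tau^2,\qquad |s_2-s-\tau|\le\tau^2,\qquad\langle\xi_2-\xi,g'(\xi)\rangle\le(1+\|g'(\xi)\|)\tau^2 .$$
The Fréchet differentiability of $g$ at the fixed point $\xi$ gives
$$h(\xi_2,s_2)\le h(\xi,s)-\eta\tau+o(\tau)\qquad(\tau\to0).$$
On the other hand, (2.7) gives $h(\xi_2,s_2)\ge h(\xi,s)-\kappa(2M+1)\tau-o(\tau)$. This contradicts the choice of $\kappa$.

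Thus $s=t$, and $\|\xi\|^2\le g(\xi)\le\eta$. Choose $(\xi_1,s_1)\in\Omega$ close to $(\xi,t)$. If $s_1<t$, apply (2.6) once with $\tau=t-s_1$. In this way we find $(\xi_2,t)\in\Omega$ with $\|\xi_2\|\le2\sqrt\eta$. Since $\xi_2/t\in\Gamma_{G,\delta}(y,t)-H$ and $\eta$ is arbitrary, (2.5) follows.

**Step 5. Cutting off a slice.** We claim that
$$H\subset\{(v,\sigma)\in X:\sigma\le-d/8\}.\tag{2.8}$$

If not, Lemma 1.1 gives a strongly exposed point $w_0=(v_0,\sigma_0)$ of $H$ with $\sigma_0>-d/8$. Hence there are $\psi\in X^*$ and $\beta>0$ such that $\psi\le\psi(w_0)$ on $H$ and the slice
$$\Sigma=\{w\in H:\psi(w)>\psi(w_0)-2\beta\}$$
lies within distance $d/16$ of $w_0$. The set
$$H'=\{w\in H:\psi(w)\le\psi(w_0)-\beta\}$$
is a closed convex proper subset of $H$. We shall show that it is admissible, contrary to the minimality of $H$.

Fix $y\in C_0$, $t\in(0,1]$, $(G,\delta)\in\Lambda(y)$ and $0<\varepsilon\le d/16$. By (2.5), there are $V\in\mathcal V_{t/2}(G,\delta)$ and $w_1\in H$ such that, with $y_1=V(y,z)$,
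$$c_1=(v_1,\sigma_1):=\frac{\gamma(y_1)-\gamma(y)}{t/2}\quad\text{satisfies}\quad\|c_1-w_1\|\le\varepsilon.$$
Choose $w_2=(v_2,\sigma_2)\in H\cap\Gamma(y_1,t/2)$, and put $G'=G\cup V(G\times G)$. By (2.3),
$$\tfrac12\big(c_1+\Gamma_{G',\delta}(y_1,t/2)\big)\subset\Gamma_{G,\delta}(y,t).$$
Taking weak closures, we get
$$\tfrac12(c_1+w_2)\in\overline{\Gamma_{G,\delta}(y,t)}^{\,w}.\tag{2.9}$$

Suppose that $w_1$ and $w_2$ both belong to $\Sigma$. Then $\|c_1-w_0\|\le d/8$, so
$$\sigma_1>-d/4,\qquad\|v_1-v_2\|\le3d/16.\tag{2.10}$$
Let $\varphi$ be the functional given by (2.4) for $w_2\in\Gamma(y_1,t/2)$. Then $\varphi(v_2)\le-d/2$, whereas
$$\varphi(y_1-y)=\rho(y_1)-\varphi(y-z)\ge\rho(y_1)-\rho(y).$$
The last inequality says that $\varphi(v_1)\ge\sigma_1$. Hence $\varphi(v_1-v_2)>d/4$, which contradicts (2.10).

So at least one of $w_1,w_2$ lies outside $\Sigma$, and therefore $\frac12(w_1+w_2)\in H'$. By (2.9), the weakly compact set
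$$\overline{\Gamma_{G,\delta}(y,t)}^{\,w}\cap(H'+\varepsilon B_X)$$
is nonempty. As $(G,\delta)$ and $\varepsilon$ vary, these sets form a downward directed family. Their intersection, which is $\Gamma(y,t)\cap H'$, is therefore nonempty. Thus $H'$ is admissible, and this contradiction proves (2.8).

**Step 6. Conclusion.** Apply (2.5) with $t=1$ and use (2.8). For every $y\in C_0$ we obtain $y'\in C_0$ with $\rho(y')\le\rho(y)-d/16$. Repeating this makes $\rho$ negative, which is impossible. Hence $d=0$, and $z\in C$ because $C$ is closed. □

**Corollary 2.2** *Let $E$, $K$ and $C$ be as in Theorem 2.1. If there is a net of nonexpansive mappings $W_i:K\to C$ such that $\|W_iy-y\|\to0$ for every $y\in C$, then $C$ is a nonexpansive retract of $K$. In particular, the closure of the union of a nonempty upward directed family of nonexpansive retracts of $K$ is a nonexpansive retract of $K$.*

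*Proof* Given $G$ and $\varepsilon$, choose $i$ with $\|W_ia-a\|\le\varepsilon$ on $G\cap C$. Define $W=I$ on $G\cap C$ and $W=W_i$ on $G\setminus C$. Then (1.3) holds, and Theorem 2.1 applies. For the last assertion, take the given retractions as the net. □

Reflexivity is exactly the right hypothesis in Theorem 2.1. The renorming below is in the spirit of [19].

**Theorem 2.3** *A real Banach space $E$ is reflexive if and only if, under every equivalent norm, every nonempty closed local retract of $E$ is a nonexpansive retract of $E$.*

*Proof* One implication is Theorem 2.1. Suppose that $E$ is not reflexive, and identify it isomorphically with $F\times\mathbb R\times\mathbb R$, where $F$ is a closed subspace of codimension two. Then $F$ is not reflexive. By James's theorem [20], some $f\in F^*$ of norm one does not attain its norm.

Choose $z_n,w\in F$ with $\|z_n\|\le1$, $f(z_n)\to1$, $\|w\|\le2/3$ and $f(w)=1/2$. Put
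$$p(x,s)=\max\{\|x\|,|s|,|f(x)+s|\},\qquad\|(x,s,t)\|_1=\max\Big\{\limsup_np(x+tz_n,s),\,|t|\Big\}.$$
Then $\|\cdot\|_1$ is an equivalent norm. The linear projections $W_n(x,s,t)=(x+tz_n,s,0)$ onto $C=F\times\mathbb R\times\{0\}$ satisfy $\limsup_n\|W_na\|_1\le\|a\|_1$ for each $a$. Hence $C$ is a local retract.

Suppose that a nonexpansive retraction onto $C$ sends $(0,0,1)$ to $(x,s,0)$. Then
$$p(x-x',s-s')\le\max\Big\{\limsup_np(z_n-x',-s'),\,1\Big\},\qquad(x',s')\in F\times\mathbb R.$$
For $(x',s')=(0,0)$, $(6w,-6)$ and $(6w,3)$, the right-hand side equals $1$, $6$ and $5$, respectively. Consequently,
$$\|x\|\le1,\qquad|s+6|\le6,\qquad|f(x)+s-6|\le5.$$
Thus $s\le0$ and $f(x)\ge1-s\ge1$. So $f$ attains its norm, a contradiction. □

We now turn to accretive operators.

**Theorem 2.4** *Let $A$ be an $m$-accretive operator in a real reflexive Banach space $E$. Then $\overline{D(A)}$ is a nonexpansive retract of $E$. More generally, if $A$ is accretive and $K$ is a closed convex set with*
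$$D(A)\subset K\subset\bigcap_{r>0}R(I+rA),$$
*then $\overline{D(A)}$ is a nonexpansive retract of $K$. In either case, $\overline{D(A)}$ is convex if $E$ is strictly convex.*

*Proof* The resolvents map $K$ nonexpansively into $D(A)$. By (1.2), $J_ry\to y$ as $r\to0$ for $y\in D(A)$, and hence for $y\in\overline{D(A)}$. Corollary 2.2 gives a nonexpansive retraction $P$ of $K$ onto $\overline{D(A)}$. The $m$-accretive case is the case $K=E$.

Let $E$ be strictly convex, and let $x=(1-t)a+tb$ with $a,b\in\overline{D(A)}$ and $t\in(0,1)$. Then $\|Px-a\|\le t\|a-b\|$ and $\|Px-b\|\le(1-t)\|a-b\|$. Strict convexity forces $Px=x$, so $x\in\overline{D(A)}$. □

**Remark 2.5** Neither geometric assumption in Theorem 2.4 can simply be omitted.

1. Give $\mathbb R^2$ the norm whose unit ball is $\{(a,b):a^2+(\max\{|b|-1,0\})^2\le1\}$. This norm is uniformly smooth. It satisfies $\|(a,b)\|\ge|a|$, with equality when $|b|\le|a|$. Define $A(a,|a|)=\{0\}\times\mathbb R$. Then $J_r(a,b)=(a,|a|)$ is nonexpansive, so $A$ is $m$-accretive. Its domain is closed and not convex.

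2. In the nonreflexive space $c$ of convergent sequences, let $Ax=(nx_n)$ on its maximal domain. Then $J_rx=(x_n/(1+rn))$, so $A$ is $m$-accretive and $\overline{D(A)}=c_0$. The point $(1,1,\dots)$ is at distance $1$ from each $2e_n$. No point of $c_0$ is within distance $1$ of all the $2e_n$, so $c_0$ is not a nonexpansive retract of $c$.

Theorem 2.4 provides the step that is needed to extend the methods of Baillon [5] and Reich [6, 7, 8] to arbitrary domains. The remaining arguments are theirs in essence. We give them in full because the sets involved need not be convex.

**Theorem 2.6** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm. Let $A$ be $m$-accretive, and put $C=\overline{D(A)}$. For every $x\in E$, the strong limit*
$$Q_Cx=\lim_{r\to0^+}J_rx$$
*exists and is the only point $z\in C$ such that*
$$\langle z-x,j(z-y)\rangle\le0,\qquad y\in C.\tag{2.11}$$
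*The mapping $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$.*

*Proof* If both $z$ and $z'$ satisfy (2.11), adding the two inequalities with $y=z'$ and $y=z$ gives $\|z-z'\|^2\le0$. So there is at most one such point.

Let $r_n\to0$, put $x_n=J_{r_n}x$, and fix a free ultrafilter $\mathcal U$. By (1.2), $\{x_n\}$ is bounded. For $v\in Ay$, accretivity gives
$$\langle x_n-x,j(x_n-y)\rangle\le r_n\|v\|\,\|x_n-y\|.$$
By Lemma 1.4(a), it follows that
$$\lim_{\mathcal U}\langle x_n-x,j(x_n-y)\rangle\le0,\qquad y\in C.\tag{2.12}$$

By Theorem 2.4, $C$ is a nonexpansive retract of $E$, so Lemma 1.4(b) applies. Together with (2.12), it gives $z\in C$ with $\lim_{\mathcal U}\|x_n-z\|^2=0$. Then (2.12) becomes (2.11). Thus every sequence $r_n\to0$ has a subsequence along which $J_{r_n}x$ converges to the unique solution of (2.11). Hence the full limit exists.

The mapping $Q_C$ is nonexpansive and fixes $C$. It is sunny because (2.11) remains true when $x$ is replaced by $z+t(x-z)$ with $t\ge0$. □

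**Remark 2.7** The retraction $Q_C$ postulated in [1, Theorem 2.5] therefore always exists in the spaces considered there, whether or not $C$ is convex or has normal structure. If the space is also strictly convex, then the convexity hypothesis of that theorem is redundant as well, by Theorem 2.4.

**Theorem 2.8** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm. Then $A\mapsto S_A$ is a bijection from the set of $m$-accretive operators in $E$ onto the set of strongly continuous semigroups of nonexpansive self-mappings of nonexpansive retracts of $E$.*

*Proof* By Theorem 2.4 and Lemma 1.3, each $S_A$ is a semigroup of the stated kind. Conversely, let $S$ be such a semigroup on $C$, and let $P$ be a nonexpansive retraction of $E$ onto $C$. Define $A$ by declaring that $v\in Ay$ if $y\in C$ and
$$\|S(T)u-y\|^2-\|u-y\|^2\le2\int_0^T\langle v,j(y-S(\tau)u)\rangle\,d\tau,\qquad u\in C,\ T>0.\tag{2.13}$$

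Fix $r>0$ and $x\in E$. For $0<t\le r$, the contraction principle gives a unique $y_t$ with
$$y_t=\frac{tx+rS(t)Py_t}{t+r},$$
and $y_t$ depends nonexpansively on $x$. Put $v_t=(x-y_t)/r$, so that $S(t)Py_t=y_t-tv_t$. For $u\in C$ and $u_k=S(kt)u$, we have
$$\|y_t-tv_t-u_{k+1}\|\le\|y_t-u_k\|.\tag{2.14}$$

**Step 1. A bound for $y_t$.** Let $\theta=r/(r+t)$ and $\omega=\sup_{0\le\tau\le2r}\|S(\tau)u-u\|$. From (2.14),
$$\|y_t-u_{k+1}\|\le\theta\|y_t-u_k\|+(1-\theta)\|x-u_{k+1}\|.$$
For $k=\lceil r/t\rceil$ we have $kt\le2r$ and $\theta^k\le\frac12$. Iterating the last inequality gives
$$\|y_t-u\|-\omega\le\|y_t-u_k\|\le\tfrac12\|y_t-u\|+\|x-u\|+\omega.$$
Hence
$$\|y_t-u\|\le2\|x-u\|+4\omega.\tag{2.15}$$
In particular, $y_t$ and $v_t$ are bounded, and $\operatorname{dist}(y_t,C)\le t\|v_t\|\to0$ as $t\to0$.

**Step 2. Cluster points of $y_t$.** Square (2.14), use (1.1), and sum over $k$. This yields
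$$\|y_t-S(Nt)u\|^2-\|y_t-u\|^2\le2t\sum_{k=1}^N\langle v_t,j(y_t-S(kt)u)\rangle.$$
Let $t_n\to0$, fix a free ultrafilter $\mathcal U$, and set
$$g(w)=\lim_{\mathcal U}\|y_{t_n}-w\|^2,\qquad\Phi(w)=\lim_{\mathcal U}\langle v_{t_n},j(y_{t_n}-w)\rangle.$$
By Lemma 1.4(a), $\Phi$ is continuous and the limit defining it is uniform on compact sets. Taking $N=\lfloor T/t_n\rfloor$, we obtain
$$g(S(T)u)-g(u)\le2\int_0^T\Phi(S(\tau)u)\,d\tau,\qquad u\in C,\ T>0.\tag{2.16}$$

Lemma 1.4(b) gives a minimizer $z\in C$ of $g$ with $g(z)=-r\Phi(z)$. Put $u=z$ in (2.16), divide by $T$, and let $T\to0$. We get $\Phi(z)\ge0$, and hence $g(z)=0$. So a subsequence of $\{y_{t_n}\}$ converges strongly to $z$, and (2.16) says that $(x-z)/r\in Az$.

**Step 3. Uniqueness.** Suppose that $v\in Ay$ and $y+rv=x$. Apply (2.13) with $u=Py_t$ and $T=t$. Since $\|Py_t-y\|\le\|y_t-y\|$ and $S(t)Py_t=y_t-tv_t$, inequality (1.1) gives
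$$\langle v_t,j(y-y_t)\rangle\le\frac1t\int_0^t\langle v,j(y-S(\tau)Py_t)\rangle\,d\tau.$$
Along the subsequence from Step 2, $S(\tau)Py_t\to z$ uniformly for $0\le\tau\le t$. Therefore
$$\left\langle\frac{x-z}{r}-v,\,j(y-z)\right\rangle\le0.$$
The left-hand side equals $\|y-z\|^2/r$, so $y=z$.

**Step 4. Identification of the generator.** Steps 2 and 3 show that $(I+rA)^{-1}x$ consists of one point, and that this point is $\lim_{t\to0}y_t$. The resolvents of $A$ are thus everywhere defined and nonexpansive, so $A$ is $m$-accretive.

Taking $u=x\in C$ in (2.15) shows that $J_rx\to x$ as $r\to0$. Hence $\overline{D(A)}=C$. By (2.13), the semigroup law and Lemma 1.3, we have $S=S_A$.

Finally, let $B$ be $m$-accretive with $S_B=S$. Lemma 1.3 gives $B\subset A$. An $m$-accretive operator has no proper accretive extension, so $B=A$. □

**Remark 2.9** Applying Theorem 2.8 to the identity semigroup shows that, in a reflexive space with a uniformly Gâteaux differentiable norm, the closures of domains of $m$-accretive operators are exactly the nonexpansive retracts. Theorem 2.4 gives one of these two inclusions in every reflexive space. We do not know whether the other inclusion also holds in that generality.
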